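\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\EEF}{\textsc{EEF--Allocation}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}
\DeclareMathOperator{\poly}{poly}

\title{\textbf{Envy-Free and Efficient Allocation to Arbitrarily Many Agents Using Small Menus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-free Pareto-efficient allocations of indivisible items of $m$ types to any number of agents with additive integer utilities. Let $W$ be the smaller of the largest item multiplicity and the largest absolute utility value. We prove that if such an allocation exists, then one exists with at most $(5\log(4mW))^m$ distinct bundles. From this we derive an algorithm that finds such an allocation, or reports that there is none, in time $2^{(\log(4mW))^{O(m)}}$ times a polynomial in the input size. Hence the problem is fixed-parameter tractable for ``number of item types plus largest absolute utility,'' with no bound on the number of agents. For fixed $m$, it takes quasi-polynomial time as soon as either the utilities or the multiplicities are encoded in unary.

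Unless $\NP\subseteq\SUBEXP$, the exponent $O(m)$ is optimal up to a constant factor, so for large fixed $m$ the unary problem is neither polynomial-time solvable nor NP-hard. If both utilities and multiplicities are encoded in binary, then the problem is $\Sigma_2^p$-complete for eleven item types.\bigskip

\noindent\textbf{Keywords:} fair division; high multiplicity; envy-freeness; Pareto-efficiency; quasi-polynomial time; fixed-parameter tractability
\end{abstract}

\section{Introduction}

Many allocation tasks have a long list of recipients and a short list of things to hand out. A relief agency distributes a few kinds of supplies to thousands of households, and a computing center divides a few kinds of machines among many users. In the \emph{high-multiplicity} model of such tasks there are $n$ agents and $m$ item types. Each type comes with a number of copies, and each agent reports a utility for one copy of each type. One would like an allocation that is \emph{envy-free} (nobody prefers the bundle of somebody else) and \emph{Pareto-efficient} (nobody can gain unless somebody loses).

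Deciding whether such an allocation exists is $\Sigma_2^p$-complete for additive utilities~\cite{KBKZ09}. Following a question of Bliem et al.~\cite{BBN16}, Bredereck et al.~\cite{BKKN19} showed fixed-parameter tractability for the parameter $n+m$ under restrictions on the numbers in the input. Using parametric integer programming, the same authors~\cite{BKKN23} then covered instances $I$ with binary multiplicities and utilities up to $2^{o(\log|I|)}$. Their programs have a variable for every pair of an agent and an item type, so they need the agents to be few.

We ask what remains true when only the item types are few. Fairness notions such as proportionality constrain each bundle separately and lend themselves to dynamic programming over the agents~\cite{NR23}. Envy-freeness couples every bundle with every other one, and Pareto-efficiency adds a universal quantifier on top. To the best of our knowledge, the complexity for a fixed number of item types was unknown even if all numbers are encoded in unary.

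\paragraph{Our Contribution}
The starting point is that the two requirements together are very restrictive. Suppose that two agents hold bundles of similar composition and each strictly prefers her own. Then both gain by making the difference between the bundles larger, so the allocation is not efficient. Let $W$ be the smaller of the largest multiplicity and the largest absolute utility value. For additive integer utilities of any sign, we prove the following.

\begin{itemize}[leftmargin=5ex]
\item \emph{Small menus} (Theorem~\ref{thm:menu}). Every envy-free Pareto-efficient allocation can be replaced by another one that gives every agent the same utility and uses at most $(5\log(4mW))^m$ distinct bundles.

\item \emph{An algorithm for any number of agents} (Theorem~\ref{thm:main}). The problem is solvable in time $2^{(\log(4mW))^{O(m)}}\poly(|I|)$. This is quasi-polynomial for fixed $m$ if the utilities or the multiplicities are unary. It gives fixed-parameter tractability for $m+W$, and for $m$ alone when $\log W\le(\log|I|)^{o(1)}$. Compared with~\cite{BKKN23}, the admissible range of utilities is smaller, but $n$ is no longer a parameter.

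\item \emph{Optimality} (Theorem~\ref{thm:unary}). Assume $\NP\not\subseteq\SUBEXP$. Then the exponent $O(m)$ cannot be improved to $o(m)$, even if all numbers are unary, and the term $o(1)$ above cannot be replaced by any positive constant. In particular, for every large fixed $m$ the unary problem is NP-intermediate.

\item \emph{Binary numbers} (Theorem~\ref{thm:binary}). If both utilities and multiplicities are binary, then the problem is $\Sigma_2^p$-complete already for eleven item types.
\end{itemize}

We also locate the number of item types at which hardness sets in when $N$ items are listed one by one and utilities are binary. The problem is solvable in time $2^{N^{o(1)}}\poly(|I|)$ for $m=o(\log N/\log\log N)$, and it is NP-hard for $m=O(\log N/\log\log N)$.

\subsection{Related Work}

We first review results on the allocation problem and then the sources of the techniques that we adapt.

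\paragraph{Efficient and Envy-Free Allocations with Few Types.}
The complexity of combining envy-freeness with Pareto-efficiency was charted by Bouveret and Lang~\cite{BL08} and de Keijzer et al.~\cite{KBKZ09}. Bu and Tao~\cite{BT26} recently proved $\Sigma_2^p$-completeness for a constant number of agents, and also for three utility values. The number of item types is unbounded in these results. The closest algorithmic results are those of~\cite{BBN16,BKKN19,BKKN23}.

Nguyen and Rothe~\cite{NR23} study a fixed number of item types for Pareto-efficiency combined with proportionality, maximin share, or max-min fairness. Item types also serve as a parameter for envy-freeness in social networks~\cite{EGHO23} and for extending partial allocations~\cite{DEGGI25}. For three item types and without Pareto-efficiency, Dementiev et al.~\cite{DPS26} find envy-free allocations in time subexponential in the number of agents. Gorantla et al.~\cite{GMV23} give conditions under which large multiplicities guarantee a complete envy-free allocation.

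\paragraph{Integer Programming Techniques.}
Grouping lattice points by the orders of magnitude of their coordinates and reflecting one point in another is how Hayes and Larman~\cite{HL83} and Cook et al.~\cite{CHKM92} bound the number of vertices of an integer hull. Averaging two points of equal parity is an idea of Eisenbrand and Shmonin~\cite{ES06}, also used for bin packing by Goemans and Rothvoss~\cite{GR20}. Theorem~\ref{thm:menu} rests on the observation that envy-freeness turns the reflection into a Pareto improvement, except in the case where averaging is harmless. Bounded improving steps were used for fair allocation in~\cite{BKKN19}, and we derive them by the Steinitz argument of Eisenbrand et al.~\cite{EHK18}. Our lower bounds use a variant of Rubin's Fibonacci polygons~\cite{Rub70}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects standard tools. Section~\ref{sec:prep} proves the structural results, and Section~\ref{sec:alg} turns them into the algorithm. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:general} extends the algorithm, and Section~\ref{sec:concl} lists open questions.

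\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$ and $[s]=\{1,\dots,s\}$. Logarithms are to base two. Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors hold coordinatewise.

\subsection{Allocations, Envy-Freeness, and Pareto-Efficiency}

There is a set $\agents$ of $n$ agents, and there are $m$ item types with multiplicities $\ve m\in\N^m$. Agent $a$ has a utility $u_a(i)\in\Z$ for type $i$, and we put $u_a(\ve d)=\sum_iu_a(i)d_i$ for $\ve d\in\Z^m$. A \emph{bundle} is a vector in $\N^m$. An \emph{allocation} $\ve x$ gives a bundle $\ve x_a$ to each agent $a$ such that $\sum_a\ve x_a\le\ve m$. It is \emph{complete} if equality holds.

\begin{definition}
An allocation $\ve x$ is \emph{envy-free} if $u_a(\ve x_a)\ge u_a(\ve x_b)$ for all $a,b\in\agents$. An allocation $\ve y$ \emph{dominates} $\ve x$ if $u_a(\ve y_a)\ge u_a(\ve x_a)$ for all $a$, with at least one strict inequality. An undominated allocation is \emph{Pareto-efficient}. We abbreviate ``envy-free and Pareto-efficient'' as \emph{EEF}.
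\end{definition}

\begin{quote}
\EEF\\
\emph{Input:} Agents $\agents$, multiplicities $\ve m\in\N^m$, and utilities $u_a\colon[m]\to\Z$ for $a\in\agents$.\\
\emph{Question:} Does an EEF allocation exist?
\end{quote}

Numbers are encoded in binary unless we say otherwise. Throughout,
\[
U=\max\bigl\{1,\max_{a,i}|u_a(i)|\bigr\},\qquad M=\max\bigl\{1,\max_im_i\bigr\},\qquad W=\min\{U,M\}.
\]
Two allocations are \emph{equivalent} if every agent has the same utility in both. An allocation equivalent to a Pareto-efficient one is itself Pareto-efficient.

\subsection{Parameterized Complexity}

A problem is \emph{fixed-parameter tractable} for a parameter $p$ if instances $I$ can be solved in time $f(p)\poly(|I|)$ for a computable function $f$. \emph{Quasi-polynomial} time means $2^{(\log|I|)^{O(1)}}$. The class $\SUBEXP$ consists of the problems that, for every $\varepsilon>0$, can be solved in deterministic time $2^{O(|I|^\varepsilon)}$. It contains quasi-polynomial time and is closed under polynomial-time reductions.

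\subsection{Integer Programming}

We use three classical results.

\begin{proposition}[Lenstra~\cite{Len83}, Kannan~\cite{Kan87}]\label{prop:ilp}
An integer linear program with $q$ variables and encoding length $L$ can be solved in time $q^{O(q)}\poly(L)$.
\end{proposition}

\begin{proposition}[Steinitz lemma~\cite{GS80}]\label{prop:steinitz}
Vectors in $\mathbb R^m$ that sum to zero and have maximum norm at most $\Delta$ can be ordered so that all partial sums have maximum norm at most $m\Delta$.
\end{proposition}

\begin{proposition}[Hall's theorem]\label{prop:hall}
Let every agent $a$ have a nonempty set $S_a\subseteq[s]$, and let the integers $n_1,\dots,n_s$ sum to the number of agents. A map $\alpha$ with $\alpha(a)\in S_a$ for all $a$ and $|\alpha^{-1}(j)|=n_j$ for all $j$ exists if and only if $\sum_{j\in J}n_j\ge|\{a:S_a\subseteq J\}|$ for all $J\subseteq[s]$. It can be found by a maximum flow computation.
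\end{proposition}

The next two lemmas are also standard. The first follows Cook et al.~\cite{CGST86}.

\begin{lemma}\label{lem:pieces}
Let $B$ be an integer matrix with $q$ columns, rank at most $r\ge1$, and entries of absolute value at most $U$. Every $\ve d\in\Z^q$ is a sum of nonzero integer vectors, called \emph{pieces}, of maximum norm at most $q(rU)^r$, with the following property. If $\ve g$ is the sum of any subfamily of the pieces, then every entry of $(\ve g,B\ve g)$ lies between $0$ and the corresponding entry of $(\ve d,B\ve d)$.
\end{lemma}

\begin{proof}
Consider the real vectors $\ve g$ for which every entry of $(\ve g,B\ve g)$ is zero or has the sign of the corresponding entry of $(\ve d,B\ve d)$. They form a pointed polyhedral cone containing $\ve d$. By Cramer's rule, its extreme rays have integer generators whose entries are, up to sign, $0$, $1$, or subdeterminants of $B$. These are at most $(rU)^r$ in absolute value. By Carath\'eodory's theorem, $\ve d=\sum_j\mu_j\ve h_j$ for at most $q$ such generators $\ve h_j$ and reals $\mu_j\ge0$. Take $\lfloor\mu_j\rfloor$ copies of each $\ve h_j$, and take the integer vector $\sum_j(\mu_j-\lfloor\mu_j\rfloor)\ve h_j$ if it is nonzero. All pieces lie in the cone and they sum to $\ve d$, which gives the stated property.
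\end{proof}

\begin{lemma}\label{lem:cells}
Consider a system of linear constraints in $q$ integer variables and a list of $h\ge1$ further linear inequalities, all with integer data and of total encoding length $L$. The \emph{pattern} of a solution of the system is the set of listed inequalities that it satisfies. There are at most $(h+1)^q$ patterns, and one solution for each of them can be computed in time $(h+1)^{O(q)}q^{O(q)}\poly(L)$.
\end{lemma}

\begin{proof}
Relax each listed inequality by $1/2$. Then every integer point lies in an open cell of an arrangement of at most $h$ hyperplanes, and the cell determines the pattern. There are at most $\sum_{i\le q}\binom hi\le(h+1)^q$ cells. Process the list in order and maintain the patterns on the current prefix. Proposition~\ref{prop:ilp} decides which of the two extensions of each such pattern occur.
\end{proof}

\section{Preparation for Main Result}\label{sec:prep}

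We show that it suffices to look for allocations with few distinct bundles, that cycles of indifference only join nearby bundles, and that inefficiency has small witnesses. None of the bounds depends on $n$.

\paragraph{Small Menus.}
Put
\[
G=\min\{M,\,4mU^2\},\qquad \lambda=\lceil\log G\rceil+1,\qquad k=(2\lambda+2)^m.
\]
Since $G\le4mW^2$, we have $\lambda\le2\log(4mW)$ and hence $k\le(5\log(4mW))^m$.

The \emph{scale} of $t\in\N$ is the minimum of $\lambda$ and the number of binary digits of $t$, where $0$ has no digits. There are $\lambda+1$ scales. If $t$ and $t'$ have the same scale, then they either have the same number of digits or are both at least $2^{\lambda-1}\ge G$. In both cases
\begin{equation}\label{eq:scale}
\min\{|t-t'|,\,G\}\le\min\{t,t'\}.
\end{equation}

\begin{lemma}\label{lem:indiff}
Let $\ve x$ be an EEF allocation, and let $a,b$ be agents whose bundles have the same scale in every coordinate. Then $u_a(\ve x_a)=u_a(\ve x_b)$ and $u_b(\ve x_a)=u_b(\ve x_b)$.
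\end{lemma}

\begin{proof}
Let $\ve d=\ve x_a-\ve x_b$. Envy-freeness gives $u_a(\ve d)\ge0\ge u_b(\ve d)$. Suppose that one of these inequalities is strict. Apply Lemma~\ref{lem:pieces} to $\ve d$ and the matrix with rows $u_a,u_b$. Some piece $\ve g$ satisfies $u_a(\ve g)\ge0\ge u_b(\ve g)$ with one strict inequality. For every $i$ we have $|g_i|\le4mU^2$ and $|g_i|\le|d_i|\le M$. Thus $|g_i|\le\min\{|d_i|,G\}\le\min\{x_{a,i},x_{b,i}\}$ by~\eqref{eq:scale}. So $\ve x_a+\ve g$ and $\ve x_b-\ve g$ are bundles. Giving them to $a$ and $b$, respectively, yields an allocation that dominates $\ve x$, a contradiction.
\end{proof}

Efficiency is essential here. If agent $j\in[n]$ has utilities $(2j,1)$ and holds the bundle $(j,n^2-j^2)$, then everybody strictly prefers her own bundle to all others, although the numbers are polynomial in $n$.

Call an EEF allocation \emph{balanced} if it minimizes $\sum_a\|\ve x_a\|^2$ among the EEF allocations equivalent to it. Every EEF allocation is equivalent to a balanced one.

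\begin{theorem}\label{thm:menu}
A balanced allocation uses at most $k\le(5\log(4mW))^m$ distinct bundles. In particular, every EEF allocation is equivalent to an EEF allocation with at most this many distinct bundles.
\end{theorem}

\begin{proof}
Suppose that a balanced allocation $\ve x$ uses more than $k$ bundles. Then two different bundles $\ve x_a,\ve x_b$ agree in the scale and in the parity of every coordinate. Give both agents the integer vector $(\ve x_a+\ve x_b)/2$ instead. By Lemma~\ref{lem:indiff}, the new allocation is equivalent to $\ve x$, so it is Pareto-efficient. It is envy-free, because every agent values the new bundle at the average of her values for two old bundles. The sum of squared norms has strictly decreased, a contradiction.
\end{proof}

\paragraph{Cycles of Indifference.}
Put $D=km(kmU)^{km}$.

\begin{lemma}\label{lem:cycle}
Let $\ve x$ be balanced, and let $a_1,\dots,a_s$ be agents holding pairwise different bundles $\ve y_1,\dots,\ve y_s$. Put $\ve y_{s+1}=\ve y_1$. If $u_{a_j}(\ve y_{j+1})=u_{a_j}(\ve y_j)$ for all $j\in[s]$, then $\|\ve y_{j+1}-\ve y_j\|_\infty\le D$ for all $j\in[s]$.
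\end{lemma}

\begin{proof}
By Theorem~\ref{thm:menu}, $s\le k$. Let $\ve d_j=\ve y_{j+1}-\ve y_j$, and form the vectors $\ve y=(\ve y_1,\dots,\ve y_s)$ and $\ve d=(\ve d_1,\dots,\ve d_s)$ in $\Z^{sm}$. Let $B$ be the matrix that maps $\ve h=(\ve h_1,\dots,\ve h_s)$ to the coordinates of $\sum_j\ve h_j$ and the numbers $u_b(\ve h_j)$ for all $b\in\agents$ and $j\in[s]$. Its rank is at most $km$, so Lemma~\ref{lem:pieces} splits $\ve d$ into pieces of maximum norm at most $D$.

Suppose that some coordinate of $\ve d$ exceeds $D$ in absolute value. Let $\ve g$ be a piece that is nonzero in this coordinate, and let $\ve g'=\ve d-\ve g$ be the sum of the other pieces. The two vectors lie in a common orthant and are both nonzero in that coordinate. Hence $\langle\ve g,\ve g'\rangle>0$.

Let $\ve h\in\{\ve g,\ve g'\}$, and give each $a_j$ the vector $\ve y_j+\ve h_j$. Its coordinates lie between those of $\ve y_j$ and $\ve y_{j+1}$, so it is a bundle. Since $\sum_j\ve d_j=\ve0$ and $u_{a_j}(\ve d_j)=0$, we have $\sum_j\ve h_j=\ve0$ and $u_{a_j}(\ve h_j)=0$. So we obtain an allocation equivalent to $\ve x$. It is envy-free, because $u_b(\ve y_j+\ve h_j)$ lies between $u_b(\ve y_j)$ and $u_b(\ve y_{j+1})$ for every agent $b$. Finally, $\ve y+\ve d$ is a cyclic shift of $\ve y$, and so
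\[
\|\ve y+\ve g\|^2+\|\ve y+\ve g'\|^2=\|\ve y\|^2+\|\ve y+\ve d\|^2-2\langle\ve g,\ve g'\rangle<2\|\ve y\|^2.
\]
One of the two new allocations therefore contradicts that $\ve x$ is balanced.
\end{proof}

\paragraph{Small Trades.}
Regard the unallocated items as the bundle of a dummy whose utilities are all zero. A \emph{trade} for $\ve x$ consists of vectors $\ve t_a\in\Z^m$, one for each agent and one for the dummy, such that $\sum_a\ve t_a=\ve0$, every $\ve x_a+\ve t_a$ is a bundle, and all $u_a(\ve t_a)\ge0$ with at least one strict inequality. An allocation is dominated exactly if it has a trade. Put
\[
Q=(2m^2U+1)^m,\qquad T=mUQ.
\]

\begin{lemma}\label{lem:trade}
A dominated allocation has a trade in which at most $Q$ vectors are nonzero and all have maximum norm at most $T$. Whether a given allocation is dominated can be decided in time $(2\min\{T,M\}+1)^{O(m)}\poly(|I|)$.
\end{lemma}

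\begin{proof}
Take any trade and split each $\ve t_a$ by Lemma~\ref{lem:pieces}, using the single row $u_a$. The pieces have maximum norm at most $mU$, and together they sum to zero. Every piece has nonnegative utility for its owner, and some piece has positive utility. Partition the pieces into minimal nonempty families with sum zero, and keep a family containing a piece of positive utility. Order it by Proposition~\ref{prop:steinitz}. Its nonempty partial sums lie in $[-m^2U,m^2U]^m$, and they are distinct by minimality. So the family has at most $Q$ members. Give each participant the sum of her pieces in the family. This sum lies coordinatewise between $\ve0$ and $\ve t_a$, so we obtain a trade of the required form.

In this trade, the sum of the vectors over any set of participants has maximum norm at most $T$. In every trade it has maximum norm at most $M$. Hence a dynamic program finds a trade if there is one. It visits the participants in order and stores the sum so far, together with a bit recording whether somebody has strictly gained.
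\end{proof}

\section{Finding EEF--Allocations via Small Menus}\label{sec:alg}

A \emph{menu} is a list of bundles. If every agent receives one of her favorite entries of a menu, then the allocation is envy-free. Moreover, the menu alone determines all utilities, and hence it determines whether the allocation is Pareto-efficient. By Theorem~\ref{thm:menu}, it suffices to search through menus with at most $k$ entries.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance $I$ of \EEF, finds an EEF allocation or correctly reports that none exists in time $2^{(\log(4mW))^{O(m)}}\poly(|I|)$. The constant in $O(m)$ and the degree of the polynomial are absolute.
\end{theorem}

\begin{corollary}\label{cor:main}
\EEF{} is
\begin{enumerate}[label=(\alph*),leftmargin=6ex]
\item solvable in quasi-polynomial time for every fixed $m$, if the utilities or the multiplicities are unary;
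\item fixed-parameter tractable for $m+W$, and hence for $m+U$;
\item fixed-parameter tractable for $m$ on instances with $\log W\le(\log|I|)^{\varepsilon(|I|)}$, for any computable non-increasing function $\varepsilon$ tending to zero;
\item solvable in time $2^{N^{o(1)}}\poly(|I|)$ on instances with $N$ items and $m=o(\log N/\log\log N)$.
\end{enumerate}
\end{corollary}

Parts (a), (b), and (d) follow by substitution. In (c), the exponent $(\log(4mW))^{O(m)}$ is at most $\log|I|$ once $|I|$ exceeds a computable function of $m$, and smaller instances are solved by brute force.

\subsection{Proving the Result}

\paragraph{Small Multiplicities.}
Suppose first that $W=M$. Try every menu of at most $k$ bundles from $\{0,\dots,M\}^m$. A dynamic program over the agents, storing the vector of items used so far, finds an allocation in which everybody receives a favorite entry, if there is one. Test this allocation by Lemma~\ref{lem:trade}, and output it if it is Pareto-efficient. Any output is EEF. When we try the bundles of a balanced allocation, the dynamic program succeeds and returns an equivalent allocation, which passes the test. The running time is $(M+1)^{O(km)}\poly(|I|)$, which is within the claimed bound.

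From now on let $W=U$. The entries of the menu may then be too large to enumerate, so they become variables $\ve r_1,\dots,\ve r_s$, as do the numbers $n_1,\dots,n_s$ of agents receiving them. Two obstacles arise. The total demand $\sum_jn_j\ve r_j$ is not linear in the variables, and Pareto-efficiency is not a linear condition. Lemma~\ref{lem:cycle} will remove the first obstacle and Lemma~\ref{lem:trade} the second.

\paragraph{The Guess.}
We enumerate all choices of the following data:
\begin{itemize}[leftmargin=5ex]
\item a menu size $s\in[k]$;
\item a family $(S_a)_{a\in\agents}$ such that, for some menu with $s$ entries, each $S_a\subseteq[s]$ is the set of indices of the favorite entries of $a$;
\item a \emph{level} $c(j)\in[s]$ and an \emph{offset} $\ve\delta_j\in\{-kD,\dots,kD\}^m$ for every $j\in[s]$.
\end{itemize}
The families $(S_a)$ are obtained from Lemma~\ref{lem:cells}, applied to $sm$ nonnegative variables and the list of all inequalities $u_a(\ve r_j)\ge u_a(\ve r_{j'})$. After removing duplicates, this list has at most $(2U+1)^ms^2$ members.

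For every agent define $c(a)=\min_{j\in S_a}c(j)$ and $S_a^*=\{j\in S_a:c(j)=c(a)\}$. We will only give $a$ entries with index in $S_a^*$, so the guess fixes the level of every agent.

\paragraph{The Integer Program.}
The variables are an \emph{anchor} $\ve R_\ell\in\Z^m$ for each level $\ell\in[s]$ and integers $n_1,\dots,n_s$. We abbreviate
\[
\ve r_j=\ve R_{c(j)}+\ve\delta_j,\qquad
\ve z=\ve m-\sum_{a\in\agents}\ve R_{c(a)}-\sum_{j\in[s]}n_j\ve\delta_j,\qquad
\sigma_J=\sum_{j\in J}n_j-|\{a:S_a^*\subseteq J\}|.
\]
All three expressions are affine in the variables. The constraints are
\begin{align}
&\ve z\ge\ve0,\quad \ve r_j\ge\ve0 &&\forall j\in[s],\label{eq:ip1}\\
&u_a(\ve r_j)\ge u_a(\ve r_{j'}) &&\forall a\in\agents,\ j\in S_a^*,\ j'\in[s],\label{eq:ip2}\\
&\sigma_{[s]}=0,\quad \sigma_J\ge0 &&\forall J\subseteq[s].\label{eq:ip3}
\end{align}
By \eqref{eq:ip3} and Proposition~\ref{prop:hall}, every solution has an \emph{assignment}, that is, a map $\alpha$ with $\alpha(a)\in S_a^*$ and $|\alpha^{-1}(j)|=n_j$. Giving $\ve r_{\alpha(a)}$ to each agent $a$ is called a \emph{realization} of the solution.

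\begin{lemma}\label{lem:ip}
The realizations of a solution are pairwise equivalent envy-free allocations, and each leaves exactly $\ve z$ unallocated. Every balanced allocation is a realization of some solution for some guess.
\end{lemma}

\begin{proof}
Since $c(\alpha(a))=c(a)$, we have $\sum_a\ve r_{\alpha(a)}=\sum_a\ve R_{c(a)}+\sum_jn_j\ve\delta_j=\ve m-\ve z$. By \eqref{eq:ip1}, a realization is therefore an allocation. By \eqref{eq:ip2}, it gives every agent a favorite entry. This proves the first statement.

Now let $\ve x$ be balanced, with distinct bundles $\ve r_1,\dots,\ve r_s$. Then $s\le k$. Let $S_a$ be the set of indices of the favorites of $a$, and let $n_j$ be the number of holders of $\ve r_j$. Draw an arc from $j$ to $j'\ne j$ if some holder $a$ of $\ve r_j$ has $j'\in S_a$. Number the strongly connected components of this digraph so that no arc leads to a component with a smaller number. Let $c(j)$ be the number of the component of $j$.

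If $a$ holds $\ve r_j$, then $j\in S_a$ by envy-freeness, and $c(j')\ge c(j)$ for every $j'\in S_a$. Hence $j\in S_a^*$. Every arc inside a component lies on a simple cycle, so by Lemma~\ref{lem:cycle} the bundles at its ends differ by at most $D$ in maximum norm. Any two bundles of one component thus differ by at most $kD$. Choose one bundle of each component as its anchor, set the unused anchors to zero, and put $\ve\delta_j=\ve r_j-\ve R_{c(j)}$. This defines a guess and a solution of \eqref{eq:ip1}--\eqref{eq:ip3} with realization $\ve x$.
\end{proof}

\paragraph{Controlling Pareto-Efficiency.}
We do not express efficiency inside the program. Instead, we divide the solutions into classes on which efficiency is constant, and we test one solution from each class. The classes are the patterns with respect to the list
\begin{equation}\label{eq:list}
r_{j,i}\ge t,\quad z_i\ge t\quad(j\in[s],\ i\in[m],\ t\in[T]),\qquad\qquad \sigma_J\ge t\quad(J\subseteq[s],\ t\in[Q]).
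\end{equation}

\begin{lemma}\label{lem:invariant}
Fix a guess, and consider two solutions with the same pattern with respect to \eqref{eq:list}. If the realizations of the first are dominated, then so are those of the second.
\end{lemma}

\begin{proof}
Let $\alpha$ be an assignment for the first solution, and take a trade for its realization as in Lemma~\ref{lem:trade}. Let $\agents'$ be the set of at most $Q$ agents whose bundles change. Apply Proposition~\ref{prop:hall} to the agents outside $\agents'$ and the numbers $n_j-|\{a\in\agents':\alpha(a)=j\}|$. It shows that a solution has an assignment agreeing with $\alpha$ on $\agents'$ if and only if
\[
\sigma_J\ge|\{a\in\agents':\alpha(a)\in J\text{ and }S_a^*\not\subseteq J\}|\qquad\forall J\subseteq[s].
\]
The right-hand sides lie in $\{0,\dots,Q\}$. The first solution satisfies these inequalities, so the second does too. Let $\alpha'$ be the resulting assignment for the second solution.

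The same vectors form a trade for the realization given by $\alpha'$. Their sum and their utilities are unchanged. The nonnegativity conditions require certain $r_{j,i}$ and $z_i$ to be at least certain integers not exceeding $T$. Each such condition follows from \eqref{eq:ip1} or belongs to \eqref{eq:list}, so it carries over from the first solution. Thus one realization of the second solution is dominated, and the others are equivalent to it.
\end{proof}

\paragraph{The Algorithm and Its Running Time.}
For every guess, use Lemma~\ref{lem:cells} to compute one solution of \eqref{eq:ip1}--\eqref{eq:ip3} for each pattern with respect to \eqref{eq:list}. Compute a realization, test it by Lemma~\ref{lem:trade}, and output it if it is Pareto-efficient. By Lemma~\ref{lem:ip}, any output is EEF. If an EEF allocation exists, then a balanced one exists, and by Lemma~\ref{lem:ip} it realizes some solution. By Lemma~\ref{lem:invariant}, the computed solution with the same guess and pattern passes the test.

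There are at most
\[
k\cdot\bigl((2U+1)^mk^2+1\bigr)^{km}\cdot k^k\cdot(2kD+1)^{km}
\]
guesses. Each program has at most $k(m+1)$ variables and encoding length $2^{O(k)}\poly(|I|)$, and the list \eqref{eq:list} has at most $(k+1)mT+2^kQ$ members. The total running time is therefore
\[
2^{O(k^2m^2\log(kmU))}\poly(|I|).
\]
Since $k\le(5\log(4mU))^m$ and $\log(4mU)\ge2$, the exponent is $(\log(4mU))^{O(m)}$. This proves Theorem~\ref{thm:main}.\qed

\section{Lower Bounds}\label{sec:lower}

The first theorem of this section shows that the form of the running time in Theorem~\ref{thm:main} is inherent. The second shows that one of the two kinds of numbers has to be bounded.

\begin{theorem}\label{thm:unary}
Unless $\NP\subseteq\SUBEXP$, the following two statements hold, even for nonnegative utilities.
\begin{enumerate}[label=(\alph*),leftmargin=6ex]
\item There is $\gamma>0$ such that, for every sufficiently large fixed $m$, \EEF{} with at most $m$ item types and all numbers in unary cannot be solved in time $2^{O((\log|I|)^{\gamma m})}$.
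\item For every $\varepsilon>0$ there is a fixed $m$ such that \EEF{} with $m$ item types and $\log U,\log M\le(\log|I|)^\varepsilon$ cannot be solved in polynomial time.
\end{enumerate}
Without any assumption, \EEF{} is NP-hard for unary multiplicities, binary utilities, and $m=O(\log N/\log\log N)$, where $N$ is the number of items.
\end{theorem}

For fixed $m$ and unary utilities or multiplicities, the problem is in $\NP$ by Lemma~\ref{lem:trade}. So if $\NP\not\subseteq\SUBEXP$ and $m$ is large, then by Theorem~\ref{thm:unary}(a) and Corollary~\ref{cor:main}(a) it is a problem in $\NP$ that is neither in $\mathsf P$ nor NP-hard.

\begin{theorem}\label{thm:binary}
With utilities and multiplicities in binary, \EEF{} is $\Sigma_2^p$-complete for eleven item types and positive utilities.
\end{theorem}

\subsection{Two Tools}

The first tool imposes linear equations on all bundles. Let $B$ be an integer matrix with rows $B_1,\dots,B_\rho$ and $m$ columns, such that every column is nonzero and its last nonzero entry is positive. Let $\ve b\in\Z^\rho$ satisfy $B\ve m=n\ve b$. Call an allocation \emph{admissible} if it is complete and $B\ve x_a=\ve b$ for all $a$. Let every agent have a linear \emph{score} function $w_a$ with integer coefficients.

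\begin{lemma}\label{lem:admissible}
Let $K\ge2$ bound the absolute values of the entries of $B$ and $\ve m$ and of the coefficients of all $w_a$. One can compute in polynomial time positive integer utilities, at most $(mK)^{O(\rho)}$, with the following property. An allocation is EEF if and only if it is admissible and, with respect to the scores, it is envy-free and not dominated by an admissible allocation.
\end{lemma}

\begin{proof}
Put $\theta=mK^2+1$, $p=\sum_{t=1}^\rho\theta^tB_t$, and $u_a=p+w_a$. Let $\ve d\in\Z^m$ with $\|\ve d\|_\infty\le K$. Then $|w_a(\ve d)|$ and all $|B_t\ve d|$ are at most $\theta-1$. So if $B\ve d\ne\ve0$, then $p(\ve d)$ and $u_a(\ve d)$ both have the sign of the last nonzero entry of $B\ve d$. Taking unit vectors shows that $p$ and $u_a$ have positive coefficients. Taking differences of bundles from $[0,K]^m$ shows two things. Every agent compares such bundles first by their \emph{price} $p$ and then by her score, and two such bundles have the same price exactly if they have the same image under $B$.

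An EEF allocation is complete because utilities are positive. Its bundles have equal prices by envy-freeness, so it is admissible. Next, let $\ve y$ dominate an admissible allocation $\ve x$. Then $p(\ve y_a)\ge p(\ve x_a)$ for all $a$, while $\sum_ap(\ve y_a)\le p(\ve m)=\sum_ap(\ve x_a)$. Equality holds throughout, so $\ve y$ is admissible too. Among the bundles of admissible allocations only the scores matter, which proves the lemma.
\end{proof}

The second tool provides many bundles that scores can single out, alone or in consecutive pairs. An affine function with integer coefficients \emph{selects} a subset $F$ of a set $Y$ if it is $0$ on $F$ and at least $1$ on $Y\setminus F$.

\begin{lemma}\label{lem:fib}
Given $\ell\ge1$, one can compute in time $\poly(\ell)$ a vector $\ve c\in\Z_{>0}^3$, an integer $\beta$, distinct points $\ve v_1,\dots,\ve v_\ell$ of $Y=\{\ve y\in\N^3:\langle\ve c,\ve y\rangle=\beta\}$, and functions selecting each of the sets $\{\ve v_j\}$ and $\{\ve v_j,\ve v_{j+1}\}$ in $Y$. All these numbers have absolute value $2^{O(\ell)}$.
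\end{lemma}

\begin{proof}
Let $g_0=0$, $g_1=1$, and $g_{j+1}=3g_j-g_{j-1}$. This sequence is strictly increasing, and $g_j\le3^j$. Put $h=\ell+1$ and $\ve p_j=(g_j,g_{h-j})$ for $0\le j\le h$. The vectors $\ve p_0,\ve p_1$ form a basis of the lattice
\[
\Lambda=\{(t_1,t_2)\in\Z^2:t_2\equiv g_{h-1}t_1\pmod{g_h}\}.
\]
Since $\ve p_{j-1}+\ve p_{j+1}=3\ve p_j$, every consecutive pair is a basis. The directions of $\ve p_0,\dots,\ve p_h$ turn monotonically from one coordinate axis to the other. Hence every point of $\Lambda\cap\N^2$ is a nonnegative integer combination of a consecutive pair.

For $0\le j\le\ell$, let $\phi_j$ be the linear function with $\phi_j(\ve p_j)=\phi_j(\ve p_{j+1})=1$. By the recurrence, its values at the other $\ve p_i$ are $2,5,13,\dots$, going outwards in either direction, and they are at most $3^h$. So $\phi_j$ takes positive integer values on the nonzero points of $\Lambda\cap\N^2$, and among these points it equals $1$ only at $\ve p_j$ and $\ve p_{j+1}$. The function $g_h\phi_j$ has the integer coefficients $\phi_j(\ve p_h)$ and $\phi_j(\ve p_0)$.

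Define $Y$ by the equation $(g_h-g_{h-1})(y_1+1)+y_2+g_hy_3=g_h^2$. The map $\ve y\mapsto(y_1+1,y_2)$ sends $Y$ injectively to nonzero points of $\Lambda\cap\N^2$. For $j\in[\ell]$, the number $(g_h-g_{h-1})g_j+g_{h-j}$ is divisible by $g_h$ and is at most $g_h(g_h-1)+g_h=g_h^2$. Hence $\ve p_j$ is the image of a point $\ve v_j\in Y$. Composed with this map, $g_h(\phi_j-1)$ selects $\{\ve v_j,\ve v_{j+1}\}$ and $g_h(\phi_{j-1}+\phi_j-2)$ selects $\{\ve v_j\}$.
\end{proof}

In both reductions below, some item types are called \emph{flags}, and the last row of $B$ says that a bundle contains exactly one flag. Scores may therefore have a constant term that depends on the flag, since it can be written as the coefficient of that flag.

\subsection{Proving Theorem~\ref{thm:unary}}

We reduce from \textsc{Vertex Cover}. Let $H$ be a graph on the vertex set $[s]$, where $s\ge2$, and let $\kappa_0<s$ be the size of the sought cover. After adding isolated vertices, we may assume that the edges carry distinct numbers from $[s]$. Let $d\ge1$ be an integer and put $\ell=\lceil(2s)^{1/d}\rceil$.

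\paragraph{Drawing the Graph in a Grid.}
We build a graph $H'=(V,E)$ with $V\subseteq[2s]\times[2s]\times[3]$. For each vertex $i$ it contains the \emph{row} path $(2i,2,1),(2i,3,1),\dots,(2i,2s,1)$. For the edge $\{i,i'\}$ with number $e$, where $i<i'$, it contains the path
\[
(2i,2e,1),\ (2i,2e,2),\ (2i+1,2e,2),\ \dots,\ (2i',2e,2),\ (2i',2e,3),\ (2i',2e,1).
\]
The latter paths are disjoint, and each has an even number of inner vertices.

We use the folding rule~\cite{CKJ01}: if a vertex has exactly two neighbors and they are nonadjacent, then merging the three vertices lowers the vertex cover number by exactly one. Folding at the row vertices with odd second coordinate shrinks each row to one vertex. Further foldings shrink each remaining path to a single edge, and the result is $H$. Each folding removes two vertices. Hence $H$ has a vertex cover of size $\kappa_0$ if and only if $H'$ has one of size $\kappa=\kappa_0+(|V|-s)/2$. Note that $\kappa<|V|$.

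\paragraph{Vertices as Bundles.}
Take $Y$ from Lemma~\ref{lem:fib}, and let $X\subseteq\N^{6d+3}$ be the product of $2d$ copies of $Y$ and the set of the three unit vectors in $\N^3$. Then $X=\{\ve y\in\N^{6d+3}:B'\ve y=\ve b'\}$, where $B'$ is a nonnegative matrix with $2d+1$ rows and no zero column.

Traverse the grid $[\ell]^d$ along a Hamiltonian path, and replace each coordinate $j$ by $\ve v_j$. This gives distinct points $\ve\pi_1,\dots,\ve\pi_{2s}\in Y^d$. Identify the vertex $(i,e,t)$ of $H'$ with the point of $X$ formed by $\ve\pi_i$, $\ve\pi_e$, and the $t$-th unit vector. The ends of an edge of $H'$ then differ in exactly one factor of $X$. In this factor they are consecutive points $\ve v_j,\ve v_{j+1}$ or two unit vectors. A set of unit vectors is selected by the sum of the other coordinates. Adding selecting functions over the factors, we obtain a function $\psi_F$ that selects $F$ in $X$ whenever $F$ consists of one vertex or of the two ends of an edge.

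\paragraph{The Instance.}
There is one agent for each vertex and there are $|V|+1$ agents for each edge of $H'$. We call these agents \emph{regular} and associate with each the corresponding set $F$. One further agent is the \emph{collector}.

Put $\nu=\kappa+(|V|+1)|E|$. There are $6d+3$ \emph{location} types with multiplicity vector $\ve m'=\nu\sum_{\ve v\in V}\ve v$. There are also three flag types, with $\nu$ \emph{active} flags, $|V|-\kappa$ \emph{idle} flags, and one \emph{collector} flag. Thus $m=6d+6$. Write a bundle as $(\ve y,f_{\rm act},f_{\rm idle},f_{\rm col})$, put $\ve b^*=B'\ve m'-\nu\ve b'$, and impose the equations
\[
B'\ve y-f_{\rm act}\ve b'-f_{\rm col}\ve b^*=\ve0,\qquad f_{\rm act}+f_{\rm idle}+f_{\rm col}=1.
\]
They meet the requirements of Lemma~\ref{lem:admissible}. A bundle with an active flag has a location $\ve y\in X$, and a bundle with an idle flag contains nothing else.

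A regular agent gives score $1-2\psi_F(\ve y)$ to an active bundle and score $0$ to an idle bundle. Her coefficient for the collector flag is so negative that every available bundle containing this flag has negative score. The score of the collector is $f_{\rm col}$. We take the utilities from Lemma~\ref{lem:admissible}, which applies with $K=2^{O(\ell)}\poly(s,d)$. The construction takes time polynomial in $s$ and $d$.

\begin{lemma}\label{lem:vc}
The instance has an EEF allocation if and only if $H'$ has a vertex cover of size $\kappa$. Every EEF allocation uses at least $\kappa$ distinct bundles.
\end{lemma}

\begin{proof}
Let $S$ be a vertex cover of size $\kappa$. Give each regular agent with $F\cap S\ne\emptyset$ an active bundle with location in $F\cap S$. There are exactly $\nu$ such agents. Give the other regular agents idle bundles, and give all remaining items to the collector. This allocation is admissible. The collector and the active agents have score $1$, and none of them scores any bundle higher. An idle agent has $F\cap S=\emptyset$, so she scores every active bundle in use at most $-1$. Hence there is no envy. The total score is $\nu+1$. No admissible allocation has a larger total, because an idle bundle has score $0$ for everybody and each of the other $\nu+1$ bundles has score at most $1$. By Lemma~\ref{lem:admissible}, the allocation is EEF.

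Conversely, take an EEF allocation. It is admissible and envy-free with respect to the scores, so the collector holds the collector flag. Somebody holds an idle bundle, so every active agent has her location in her set $F$. Let $S\subseteq V$ be the set of locations of active bundles. An idle agent with $F\cap S\ne\emptyset$ would be envious. Thus a regular agent is active if and only if $F\cap S\ne\emptyset$. If $S$ covers $e(S)$ edges, then counting active flags gives
\[
|S|+(|V|+1)\,e(S)=\kappa+(|V|+1)\,|E|.
\]
Since $|S|$ and $\kappa$ both lie in $\{0,\dots,|V|\}$, this forces $|S|=\kappa$ and $e(S)=|E|$.
\end{proof}

\paragraph{Choosing $d$.}
For fixed $d$, all utilities and multiplicities are $2^{O(s^{1/d})}$, and so is the size of the instance in unary.

Suppose that (a) fails, and let $\gamma>0$. Then the excluded algorithm exists for some $m\ge\max\{24,1/\gamma\}$. Choose $d=\lfloor m/6\rfloor-1\ge m/12$. We solve \textsc{Vertex Cover} in time $2^{O(s^{\gamma m/d})}\le2^{O(s^{12\gamma})}$. As $\gamma$ was arbitrary, $\NP\subseteq\SUBEXP$.

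Suppose that (b) fails for some $\varepsilon$, which we may take to be at most $1$. Add agents whose utilities are all zero. They receive nothing in a Pareto-efficient allocation, so the answer does not change. Adding $2^{O(s^{1/(d\varepsilon)})}$ of them achieves $\log U,\log M\le(\log|I|)^\varepsilon$. We then solve \textsc{Vertex Cover} in time $2^{O(s^{1/(d\varepsilon)})}$ for every fixed $d$, and again $\NP\subseteq\SUBEXP$.

Finally, choose $d=\lceil\log(2s)/\log\log(2s)\rceil$. Then $\ell\le\lceil\log(2s)\rceil$, so $s\le N\le\poly(s)$ and $m=O(\log N/\log\log N)$. The reduction runs in polynomial time even with unary multiplicities. This proves Theorem~\ref{thm:unary}.\qed

\medskip
Since $\kappa\ge s(s-1)$, Lemma~\ref{lem:vc} also shows that for fixed $m=6d+6$ there are yes-instances with arbitrarily large $W$ that need $\Omega((\log W)^{m/3-2})$ distinct bundles. So the exponent in Theorem~\ref{thm:menu} is unconditionally optimal up to a constant factor.

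\subsection{Proving Theorem~\ref{thm:binary}}

Membership in $\Sigma_2^p$ follows from the definition. For hardness, let $\varphi(\xi,\eta)$ be a 3-CNF formula in two groups of variables. Deciding whether some assignment to $\xi$ makes $\varphi$ false for all assignments to $\eta$ is $\Sigma_2^p$-complete~\cite{Sto76,Wra76}.

\paragraph{From the Formula to Weights.}
Add a Boolean variable $\zeta$ and three Boolean slack variables per clause. For each clause impose the equation
\[
(\text{number of true literals of the clause})+(1-\zeta)+(\text{sum of its slack variables})=4.
\]
A \emph{solution} is an assignment to all variables that satisfies these equations. Every assignment to $\xi$ extends to a solution with $\zeta=0$. The question is whether some assignment to $\xi$ extends to no solution with $\zeta=1$.

Let $\nu$ be the total number of variables, and number the literals from $1$ to $2\nu$. We use the usual reduction to \textsc{Subset Sum}, with one decimal digit per variable and one per equation. The weight $\omega_j$ of literal $j$ has a $1$ in the digit of its variable and in the digit of each equation in which it is counted. Here $1-\zeta$ counts the literal $\neg\zeta$. The target $\tau$ has a $1$ in each variable digit and a $4$ in each equation digit. No carries occur. So a set of literals has weight $\tau$ exactly if it is the set of true literals of a solution. Put $C=\sum_j\omega_j$.

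\paragraph{The Instance.}
Apply Lemma~\ref{lem:fib} with $\ell=2\nu$, and let $\psi_j$ select $\{\ve v_j\}$. There is one agent per literal, an \emph{idler}, and an \emph{observer}. The eleven item types are as follows:
\begin{itemize}[leftmargin=5ex]
\item three location types with multiplicity vector $\sum_j\ve v_j$;
\item $\tau$ red coins and $\nu C-\tau$ red fillers;
\item $C-\tau$ blue coins and $\nu C-(C-\tau)$ blue fillers;
\item $\nu$ red flags, $\nu$ blue flags, one idle flag, and one observer flag.
\end{itemize}
For a bundle with location $\ve y$ and with $f_{\rm red}$ red and $f_{\rm blue}$ blue flags, we impose four equations. First, $\langle\ve c,\ve y\rangle-\beta(f_{\rm red}+f_{\rm blue})=0$. Second, the number of red coins and red fillers minus $Cf_{\rm red}$ is zero. The third equation is the same for blue. Fourth, the number of flags is one. These equations meet the requirements of Lemma~\ref{lem:admissible}. A bundle with the idle flag or the observer flag contains nothing else. Any other bundle is \emph{colored}: it has a location $\ve y\in Y$ and some number $t\le C$ of coins, all in the color of its flag.

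Let $\chi_j=1$ if $j$ is a literal of a variable in $\xi$ or is the positive literal $\zeta$, and let $\chi_j=0$ otherwise. The agent of literal $j$ scores the idle bundle $0$, the observer bundle $-1$, and a colored bundle
\[
2(t-\omega_j)-(2C+2)\,\psi_j(\ve y)+\chi_jf_{\rm red}.
\]
This number is nonnegative if and only if $\ve y=\ve v_j$ and $t\ge\omega_j$. The idler scores the idle bundle $1$ and every other bundle $0$. The observer scores a colored bundle $f_{\rm red}-\psi_{j^*}(\ve y)$, where $j^*$ is the positive literal $\zeta$, and she scores the other two bundles $0$. Lemma~\ref{lem:admissible} supplies the utilities in polynomial time.

\paragraph{Correctness.}
Call an admissible allocation \emph{proper} if the idler holds the idle bundle and all literal agents have nonnegative scores. Every envy-free admissible allocation is proper, and so is every admissible allocation that dominates a proper one.

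In a proper allocation, only the observer can hold the observer bundle. The agent of literal $j$ has location $\ve v_j$ and at least $\omega_j$ coins. There are $C$ coins in total, so she has exactly $\omega_j$. The literals with red flags therefore have weight $\tau$ and describe a solution. Conversely, each solution gives a proper allocation by coloring its $\nu$ true literals red. So proper allocations correspond to solutions. The agent of literal $j$ has score $\chi_j$ if $j$ is true and score $0$ otherwise. The scores of the idler and the observer do not depend on the solution.

In a proper allocation only the observer can be envious, and she is envious exactly if $\zeta=1$. Now take a solution with $\zeta=0$. A solution dominating it must keep all true literals of variables in $\xi$ true, so it agrees with it on $\xi$. Among the solutions that agree with it on $\xi$, exactly those with $\zeta=1$ dominate it. Hence an EEF allocation exists if and only if some assignment to $\xi$ extends to no solution with $\zeta=1$. This proves Theorem~\ref{thm:binary}.\qed

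\section{Generalizing Our Approach}\label{sec:general}

The algorithm extends in three directions.

\paragraph{Items That Cannot Be Discarded.}
For chores, or for mixtures of goods and chores, one usually requires both the sought allocation and the dominating ones to be complete. Theorems~\ref{thm:menu} and~\ref{thm:main} hold in this model too. The exchanges in Lemma~\ref{lem:indiff}, Theorem~\ref{thm:menu}, and Lemma~\ref{lem:cycle} preserve the sum of the bundles. It remains to omit the dummy from trades, to require total $\ve m$ in the dynamic program for small multiplicities, and to require $\ve z=\ve0$ in \eqref{eq:ip1}.

\paragraph{High Multiplicities of Agents.}
Suppose that the input lists each utility function once, together with the number of agents having it, in binary. The problem can then still be solved in time $2^{(\log(4mU))^{O(m)}}\poly(|I|)$. We use the algorithm based on \eqref{eq:ip1}--\eqref{eq:ip3}, whose correctness does not depend on $U\le M$. The guesses and the programs depend only on the utility functions and their counts. An assignment is found as an integral flow from utility functions to menu entries, and this flow describes the output. By Lemma~\ref{lem:trade}, the search for a trade needs only the dummy and at most $Q$ agents for each pair of a utility function and a menu entry.

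\paragraph{Choosing Among EEF Allocations.}
Within the time bound of Theorem~\ref{thm:main}, one can maximize a given linear function of the agents' utilities, or their minimum, over all EEF allocations. The utility vector of every EEF allocation is attained by a balanced one. The algorithm for small multiplicities therefore encounters all these vectors. In the other algorithm, the utility of agent $a$ is the affine expression $u_a(\ve r_j)$ for any fixed $j\in S_a^*$. By Lemma~\ref{lem:invariant}, it suffices to optimize separately over the solutions of each pattern that passes the efficiency test. This is an integer program with at most one additional variable.

\section{Conclusion}\label{sec:concl}

Pareto-efficiency is what lifts envy-free allocation to the second level of the polynomial hierarchy. With few item types and bounded utilities or multiplicities, it also forces so much structure that the number of agents can be dropped from the parameter. For a large fixed number of item types, the problem is $\Sigma_2^p$-complete if all numbers are binary. If the utilities or the multiplicities are unary, it takes quasi-polynomial time, and it does not take polynomial time unless $\NP\subseteq\SUBEXP$.

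Three questions remain open. First, our lower bounds do not cover very small $m$, and it would be good to know the least number of item types for which polynomial time fails. Second, the exponent of $\log W$ in the number of bundles needed lies between roughly $m/3$ and $m$. Third, Lemma~\ref{lem:indiff} uses exact envy-freeness, and we do not know whether similar algorithms exist when Pareto-efficiency is combined with envy-freeness up to any good.

\end{document}
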